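# A SHORT PROOF OF THE MODELLING POWER OF GAUSSIAN PAIRWISE MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Morales and Petetin showed that a linear and Gaussian Pairwise Markov Model with a scalar latent variable generates every centered Gaussian sequence whose covariance at lag $k$ is $A^k$ for even $k$ and $A^{k-1}B$ for odd $k$. Their argument combines the Carathéodory theorem with the solution of a constrained nonlinear system. In this paper, we give a direct construction: we interleave two independent autoregressions and observe a weighted sum of two consecutive terms. The parameters are explicit, and one formula covers all valid pairs $(A,B)$. As complements, we determine when both noise variances can be positive, and we describe the covariances of the unrestricted stationary model.

***Index Terms*—** Pairwise Markov Models; Generative Models; Time series; Stochastic realization.

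## 1. INTRODUCTION

Let $(x_t)_{t\ge0}$ be a sequence of real observations, $\mathbf{x}_T=(x_0,\dots,x_T)$, and let $(h_t)_{t\ge0}$ be a real latent sequence. We write $p(\mathbf{x}_T)$ for a target distribution and $p_\theta(\mathbf{x}_T)$ for the distribution produced by a model with parameter $\theta$. By convention, $0^0=1$.

### 1.1. Linear and Gaussian generative models

In a Pairwise Markov Model (PMM) [1], the pair $(h_t,x_t)$ is a Markov chain. The linear and Gaussian PMM of [2] is

$$\begin{pmatrix}h_0\\x_0\end{pmatrix}\sim\mathcal N\left(\mathbf 0,\begin{bmatrix}\eta&\gamma\eta\\\gamma\eta&1\end{bmatrix}\right),\tag{1}$$

$$h_t=ah_{t-1}+cx_{t-1}+u_t,\tag{2}$$

$$x_t=bh_t+eh_{t-1}+fx_{t-1}+v_t,\tag{3}$$

for $t\ge1$. The noises $u_t\sim\mathcal N(0,\alpha)$ and $v_t\sim\mathcal N(0,\beta)$ are independent of each other and of $(h_0,x_0)$. As in [2, (21)-(22)], the variances satisfy $\alpha,\beta\ge0$.

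The Stochastic Recurrent Neural Network (SRNN) is the case $e=f=0$, $\gamma=b$. Our main concern is the model which adds only the dependency of $x_t$ on $h_{t-1}$:

$$f=0,\qquad\gamma=b,\qquad e\neq0.\tag{4}$$

### 1.2. Previous results on modelling power

#### 1.2.1. SRNN

Salaün, Petetin and Desbouvries [3] showed that the scalar SRNN generates every valid covariance sequence of the form $A^{k-1}B$, $k\ge1$. Vector latent variables are treated in [4] through stochastic realization theory and the positive real lemma. The latent dimension there is the rank of a Hankel matrix. For the covariances considered here this rank is two in general, so [4] does not directly provide a scalar model satisfying (4).

#### 1.2.2. PMM

The main theoretical result of Morales and Petetin [2, Proposition 1] is restated as Proposition 1 below. They outline a proof in three stages:

- They express the covariance of the model through $A=\sqrt{ce}$ and $B=b\big(c(1-b^2\eta)+e\eta\big)$.
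- They deduce from the Carathéodory theorem that the valid pairs are those with $|A|\le1$ and $2|B|\le1+A^2$.
- They solve for an admissible $\theta$ at every point of this region.

This outline is the only proof of the statement that we know, and it is our point of comparison. We have not been able to consult Morales's doctoral thesis, which may contain a fuller account.

### 1.3. Scope of the paper

We choose the latent process first and read off $\theta$ afterwards. The variances are then nonnegative by construction, and the nonlinear system reduces to choosing one angle. Moreover, we need only a necessary condition for validity, so the variance of a sum replaces the Carathéodory theorem.

The ingredients are classical. Our process is a multiplicative seasonal model in the sense of Box and Jenkins [5]. Writing it as a moving average of a latent autoregression is a textbook state space device [6, Ch. 13]. The variance computation is the one in the usual proof of Herglotz's theorem [7, Ch. 4], at frequencies $0$ and $\pi$. Our contribution is to observe that this construction has exactly the form (1)-(4) and reaches every valid pair. No result from these references is assumed.

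Section 2 contains the whole proof. Section 3 gives two complements, on which that proof does not depend.

## 2. A DIRECT CONSTRUCTION

**Proposition 1** *Let $A,B$ be real numbers such that*

$$r_k=\begin{cases}A^k&\text{if $k\geq 0$ is even},\\A^{k-1}B&\text{if $k\geq 1$ is odd}\end{cases}\tag{5}$$

*is a valid covariance sequence, i.e. $\Sigma_T=(r_{|i-j|})_{0\le i,j\le T}$ is positive semidefinite for all $T$. Let $p(\mathbf x_T)=\mathcal N(\mathbf 0,\Sigma_T)$. Then there is a model (1)-(4) such that $p_\theta(\mathbf x_T)=p(\mathbf x_T)$ for all $T$.*

*Proof.* Set $\rho=A^2$.

**Step 1: validity implies $\rho\le1$ and $2|B|\le1+\rho$.** The Cauchy-Schwarz inequality gives $\rho=r_2\le1$ and $|B|=|r_1|\le1$, which settles the case $\rho=1$. If $\rho<1$, the sequence $(r_k)$ is absolutely summable. Hence, under $p$ and for $s=\pm1$,

$$0\le\frac1n\operatorname{var}\Big(\sum_{t=0}^{n-1}s^tx_t\Big)=1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)s^kr_k\;\xrightarrow[n\to\infty]{}\;1+2\,\frac{\rho+sB}{1-\rho}=\frac{1+\rho+2sB}{1-\rho}.\tag{6}$$

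Taking both signs gives $2|B|\le1+\rho$.

**Step 2: a process with covariance (5).** By Step 1, there is $\varphi\in[-\pi/4,\pi/4]$ with $\sin2\varphi=2B/(1+\rho)$. Set $b=\sin\varphi$ and $e=\cos\varphi$, so that

$$e>0,\qquad b^2+e^2=1,\qquad be(1+\rho)=B.$$

Take independent variables $h_{-1},h_0\sim\mathcal N(0,1)$ and $u_1,u_2,\ldots\sim\mathcal N(0,1-\rho^2)$, and define

$$h_t=\rho h_{t-2}+u_t\quad(t\ge1),\qquad\qquad x_t=bh_t+eh_{t-1}\quad(t\ge0).\tag{7}$$

The even and the odd terms of $(h_t)$ form two independent autoregressions with unit variance and coefficient $\rho$. So $g_k=\operatorname{cov}(h_t,h_{t+k})$ equals $A^{|k|}$ for even $k$ and $0$ for odd $k$. The process $(x_t)$ is centered and Gaussian, and for $k\ge0$,

$$\operatorname{cov}(x_t,x_{t+k})=(b^2+e^2)\,g_k+be\,(g_{k-1}+g_{k+1}).$$

This is $A^k$ for even $k$, and $be(1+\rho)A^{k-1}=A^{k-1}B$ for odd $k$. Thus $\mathbf x_T$ has distribution $p(\mathbf x_T)$ for all $T$.

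**Step 3: this process is a model (1)-(4).** For $t\ge1$, the second equation of (7) gives $h_{t-2}=(x_{t-1}-bh_{t-1})/e$. The first one therefore becomes

$$h_t=-\frac{\rho b}{e}\,h_{t-1}+\frac\rho e\,x_{t-1}+u_t,$$

which is (2). The second equation of (7) is (3) with $f=\beta=0$. Finally, $(h_0,x_0)$ is independent of the noises and has unit variances and covariance $b$. This is (1) with $\eta=1$ and $\gamma=b$. $\blacksquare$

Explicitly, with $\varphi=\frac12\arcsin\frac{2B}{1+A^2}$, the parameters are

$$(a,b,c,e,\alpha,\beta,\eta)=\Big(-A^2\tan\varphi,\ \sin\varphi,\ \frac{A^2}{\cos\varphi},\ \cos\varphi,\ 1-A^4,\ 0,\ 1\Big).$$

Step 2 uses only the two inequalities of Step 1. They are therefore also sufficient for validity, and the region found in [2] follows as a by-product.

## 3. COMPLEMENTS

### 3.1. Positive noise variances

Model (7) has $\beta=0$. In the interior of the valid region, replacing $h_{t-1}$ by a noisy copy $y_t$ makes all the densities nondegenerate. On the boundary, no construction can avoid a zero variance.

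**Proposition 2** *In Proposition 1, one can take $\alpha>0$ and $\beta>0$ if and only if $A^2<1$ and $2|B|<1+A^2$. In that case the covariance matrix in (1) can also be taken nonsingular.*

*Proof.* Set $\rho=A^2$, and assume first that both inequalities are strict. Choose $\mu\in(\rho,1)$ so close to $1$ that $\lambda=\rho/\mu\in[0,1)$ satisfies $2|B|\le\lambda+\mu$. Choose $\varphi\in[-\pi/4,\pi/4]$ with $\sin2\varphi=2B/(\lambda+\mu)$. Define $w_t=(h_t,y_t)^\top$ by $w_0\sim\mathcal N(\mathbf 0,I)$ and

$$w_t=Mw_{t-1}+\xi_t,\qquad M=\begin{bmatrix}0&\lambda\\\mu&0\end{bmatrix},$$

with independent noises $\xi_t\sim\mathcal N\big(\mathbf 0,\operatorname{diag}(1-\lambda^2,1-\mu^2)\big)$. Every $w_t$ has covariance $I$.

Set $x_t=\ell^\top w_t$, where $\ell=(\sin\varphi,\cos\varphi)^\top$. Since $M^2=\rho I$ and $\ell^\top M\ell=B$, we have $\operatorname{cov}(x_t,x_{t+k})=\ell^\top M^k\ell=r_k$. Substituting $y_t=(x_t-h_t\sin\varphi)/\cos\varphi$ gives (1)-(4) with $\eta=1$ and

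$$b=\sin\varphi,\quad c=\frac{\lambda}{\cos\varphi},\quad a=-bc,\quad e=\mu\cos\varphi,\quad\alpha=1-\lambda^2,\quad\beta=(1-\mu^2)\cos^2\varphi.$$

Both variances are positive, and the matrix in (1) has determinant $\cos^2\varphi>0$.

Conversely, let a model (1)-(4) with $\alpha,\beta>0$ have covariance (5). Then $2(1-\rho)=\operatorname{var}(x_2-x_0)\ge\beta$, so $\rho<1$. Suppose that $1+\rho+2sB=0$ for some $s=\pm1$. Eliminating the latent variables from (2)-(3) gives, for $t\ge2$,

$$x_t-(a+bc)x_{t-1}-ce\,x_{t-2}=bu_t+eu_{t-1}+v_t-av_{t-1}.$$

Multiply by $s^t/\sqrt n$ and sum over $2\le t<n$. By (6), the variance of the left side tends to $0$. That of the right side tends to $\alpha(b+se)^2+\beta(1-sa)^2$. Hence $a=s$ and $e=-sb$, so $ab+e=0$.

Equations (2)-(3) now give $x_t=bc\,x_{t-1}+bu_t+v_t$, whence $r_2=r_1^2$, i.e. $\rho=B^2$. It follows that $(1+sB)^2=0$ and $\rho=1$, a contradiction. $\blacksquare$

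### 3.2. The full PMM

We now drop (4), and call the PMM stationary when the distribution of $(h_t,x_t)$ does not depend on $t$. Morales and Petetin compute the covariance of this model [2, Proposition 2] and leave open whether every valid covariance of that form is attained. Akaike's classical choice of predictors as state variables [8] gives a positive answer.

**Proposition 3** *A valid covariance sequence $(r_k)$ with $r_0=1$ is generated by a stationary PMM (1)-(3) if and only if, for some real $\tau$ and $\delta$,*

$$r_{k+2}=\tau r_{k+1}-\delta r_k\qquad\text{for all }k\ge0.\tag{8}$$

*Proof.* In a stationary PMM,

$$r_k=\begin{pmatrix}0&1\end{pmatrix}F^k\begin{pmatrix}\gamma\eta\\1\end{pmatrix},\qquad F=\begin{bmatrix}a&c\\ab+e&bc+f\end{bmatrix}.$$

The Cayley-Hamilton theorem gives (8), with $\tau=a+bc+f$ and $\delta=af-ce$.

Conversely, let $(x_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process whose covariance satisfies (8). Write $E_t$ for the conditional expectation given $(x_j)_{j\le t}$, and set $h_t=E_tx_{t+1}$. The pair process is Gaussian and stationary, so (1) holds for some $\eta,\gamma$. By (8), the variable $x_{t+1}-\tau x_t+\delta x_{t-1}$ is independent of $(x_j)_{j\le t-1}$. Therefore

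$$E_{t-1}h_t=\tau h_{t-1}-\delta x_{t-1},\qquad E_{t-1}x_t=h_{t-1}.$$

The residuals $u_t=h_t-E_{t-1}h_t$ and $x_t-h_{t-1}$ form a Gaussian vector which is independent of $(h_j,x_j)_{j<t}$ and whose distribution does not depend on $t$. By linear regression, $x_t-h_{t-1}=bu_t+v_t$ with $v_t$ independent of $u_t$ (take $b=0$ if $u_t=0$). This is (2)-(3) with $a=\tau$, $c=-\delta$, $e=1-b\tau$ and $f=b\delta$. $\blacksquare$

When $K=\sqrt{\tau^2-4\delta}$ is nonzero, the solution of (8) is

$$r_k=\Big(\frac{\tau-K}{2}\Big)^k\Big(\overline B+\frac12\Big)-\Big(\frac{\tau+K}{2}\Big)^k\Big(\overline B-\frac12\Big),\qquad\overline B=\frac{\tau-2r_1}{2K},$$

which is the formula of [2, (15)-(19)].

## 4. CONCLUSIONS

We have proved the modelling result of Morales and Petetin on the whole valid region, under their restrictions $f=0$, $\gamma=b$ and $e\ne0$. The proof consists of one variance inequality and the explicit process (7). We have also shown that positive noise variances are possible exactly in the interior of that region, and that the full stationary PMM generates exactly the valid unit-variance covariances satisfying the recursion (8).
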